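# Sum-of-pairs alignment with logarithmic gap costs attains the recovery threshold of the star model up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an optimal multiple alignment is close to the true one. In our model, $k$ strings descend independently from a long uniformly random ancestor. A letter is copied with probability $\rho$ and redrawn otherwise, insertions occur at rate $\delta$ and deletions at rate at most $\delta$, and their length $L$ has a nonincreasing distribution with $\delta\,\mathbb E L\le1$. We show that the threshold for recovering the true alignment is
$$\delta\,\mathbb E(1+\ln L)\asymp\min\{k\rho^4,\rho^2\}.$$
If the left side is a small multiple of the right side, near-optimal sum-of-pairs alignments under a scoring scheme with logarithmic gap costs are almost correct. If it is a large multiple, no method finds more than a small fraction of the homologous pairs. The constants do not depend on $k$, $\rho$, $\delta$ or the length distribution. We also show that convex gap costs can be necessary. For two strings with power-law insertion lengths of exponent in $(1,2)$ and no deletions, the optimum of every nondegenerate affine scheme recovers a vanishing fraction of the true alignment, whereas logarithmic costs recover almost all of it for small $\delta$.

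## 1. Introduction

Biologists compute multiple alignments to learn which characters of related sequences have a common ancestor. The optimization problem used for this purpose is the following. Let $s^1,\dots,s^k$ be strings over an alphabet $\Sigma$. An *alignment* distributes their characters over a sequence of columns, keeping each string in order and placing at most one of its characters in each column. We identify an alignment with its set $F$ of *edges*, the pairs of characters that share a column. A *gap* of $s^i$ with respect to $s^j$ is a maximal block of consecutive characters of $s^i$ that have no edge to $s^j$. The *sum-of-pairs score* adds a substitution score for each edge and subtracts a cost $g(l)$ for each gap of length $l$.

Althaus, Caprara, Lenhof and Reinert [1] gave a branch-and-cut algorithm that maximizes this score for arbitrary gap costs. On benchmark instances, their near-optimal alignments were on average more accurate than those of the leading heuristics. Their best results came from a *convex* gap cost, which in this field means one with decreasing increments. They offered these experiments in answer to a recurring question: if the score is only a rough model of evolution, is anything gained by optimizing it carefully? There are reasons for doubt. The sum-of-pairs score is not a likelihood, it charges a single insertion $k-1$ times, and the optimizer can search exponentially many alignments for chance similarities.

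The accuracy of optimal alignments has mostly been studied for two strings, through approximations and simulations [8, 13]. Observed gap lengths follow power laws with exponent near $1.7$ [4], and Cartwright [5] compared affine and logarithmic costs on simulated pairs with power-law gaps. Chan [7] studied which gap costs keep the local score of two unrelated strings logarithmic. Chakraborty, Das and Krauthgamer [6] proved that, for small insertion and deletion rates and no substitutions, near-optimal pairwise alignments largely agree with the true one, and near-optimal medians of three strings are close to the ancestor. Other rigorous results concern procedures built for a particular model, in trace reconstruction [12] or on known trees [2, 14]. For noisy cyclic shifts of a Gaussian vector, Romanov, Bendory and Ordentlich [15] showed that many copies can be synchronized at noise levels at which two cannot. To our knowledge, the recovery threshold for $k$ strings with insertions and deletions was not known, nor was any alignment objective known to reach it.

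In this paper we determine this threshold up to a constant factor for the star model, under the assumptions of the abstract. We show that the objective of [1] reaches it (Theorems 1 and 2). The scoring scheme need not know the rates of insertion and deletion or their length distribution. Up to $k\approx\rho^{-2}$, joint optimization tolerates an insertion rate of order $k$ times that tolerated by any method that aligns each pair from a bounded number of strings. We then prove the failure of affine costs for heavy-tailed insertions (Theorem 3). Finally, we show that on these random instances the linear programming (LP) relaxation of [1] can exceed the optimum by a factor linear in $k$.

The main difficulty is to bound chance similarity over all multiple alignments at once. A direct union bound pays for the exact position of every gap and for the choice of strings in every column, and so loses logarithmic factors. We avoid both losses by dividing the score of each column equally among its strings. The share of one string is a quadratic form of bounded operator norm, whose complexity is controlled by the logarithmic gap costs involving that string. The general tools are standard: chaining [17], the Hanson–Wright inequality [16], universal codes for the integers [9], and change of measure.

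## 2. Model and recovery by optimization

In this section, we define the model and the scoring schemes, and prove that near-optimal alignments are accurate. The alphabet size $q\ge2$ is fixed. The letters $C$ and $c$ denote positive constants that depend only on $q$ and may change from line to line. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

### 2.1. A probabilistic model

The ancestor consists of independent uniform letters $X_1,\dots,X_n$ at *sites* $1,\dots,n$. Let $L$ be a positive random integer with law $\mu$. Each of the $k\ge2$ strings is generated as follows, all choices being independent.

1. Before each site, with probability $\delta$, a block of uniform letters is inserted. Its length has law $\mu$.
2. At each site $t$, with probability $\delta'$, a length $l$ is drawn from $\mu$ and the sites $t,\dots,t+l-1$ are deleted. Inserted letters are not affected.
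3. Each surviving site $t$ receives the letter $X_t$ with probability $\rho$, and a fresh uniform letter otherwise.

The positions and lengths in steps 1 and 2 form the *history* of the string. We always assume
$$0<\rho\le1,\quad 0<\delta\le\tfrac12,\quad 0\le\delta'\le\delta,\quad \delta'\,\mathbb EL\le1,\quad h:=\mathbb E(1+\ln L)<\infty,$$
where $\mathbb EL=\infty$ is allowed if $\delta'=0$. For nonincreasing $\mu$, the quantity $h$ is within a constant factor of one plus the entropy of $\mu$ [9].

The *true alignment* $F^*$ joins the characters that come from the same site. Put $K:=\binom k2$ and
$$\operatorname{err}(F):=\frac{|F\triangle F^*|}{Kn},\qquad \operatorname{acc}(F):=\frac{|F\cap F^*|}{Kn}.$$
A site survives in a given string with probability at least $\prod_{l\ge1}(1-\delta'\,\mathbb P(L\ge l))\ge4^{-\delta'\mathbb EL}\ge1/4$. Hence $Kn/16\le\mathbb E|F^*|\le Kn$. Note that the error counts both missed and false edges.

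### 2.2. Scoring schemes

An edge between letters $x$ and $y$ receives the score $\psi(x,y)-\theta$. Here $\psi$ is any symmetric matrix with entries in $[-1,1]$, zero row sums, and mean diagonal entry $\tau>0$. The expectation of $\psi$ is $\tau\rho^2$ on an edge of $F^*$ and $0$ on every other edge. The *match/mismatch matrix*, with $1$ on the diagonal and $-1/(q-1)$ elsewhere, has $\tau=1$.

A scheme is *admissible with parameter $a$* if $0<\theta\le\tau\rho^2/2$ and the gap cost $g$ is nondecreasing and subadditive with
$$g(l)\ge a(1+\ln l).$$
Examples are $a(1+\ln l)$, $al$, and $a(8+2l+2\sqrt l)$, the last being a multiple of the cost used in [1].

Let $\Gamma_{ij}(F)$ be the sum of $1+\ln l$ over the lengths $l$ of all gaps of $s^i$ with respect to $s^j$ and of $s^j$ with respect to $s^i$. Put $\Gamma_j:=\sum_{i\ne j}\Gamma_{ij}$ and $\Gamma:=\sum_{i<j}\Gamma_{ij}$. The total gap cost of $F$ is at least $a\Gamma(F)$.

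### 2.3. A uniform bound on chance similarity

**Preliminaries.** In this subsection the histories are fixed, and probabilities refer to the letters only. Let $N$ be the total number of characters and $Y_v$ the letter of character $v$. For $u\ne v$ put
$$Z_{uv}:=\psi(Y_u,Y_v)-\mathbb E\psi(Y_u,Y_v).$$
For an alignment $F$, let $Z(F):=\sum_{\{u,v\}\in F}Z_{uv}$. For a symmetric matrix $M$ with zero diagonal, let $Z(M):=\sum_{u\ne v}M_{uv}Z_{uv}$. We write $\|M\|$ for the operator norm and $\|M\|_{\rm F}$ for the Frobenius norm.

For a nonempty set $Q$ of characters, let $P_Q$ have the entry $1/|Q|$ at $(u,v)$ for distinct $u,v\in Q$, and zeros elsewhere. This is the off-diagonal part of the orthogonal projection onto the indicator vector of $Q$. For $\emptyset\ne Q'\subseteq Q$, the product of the two projections has trace $|Q'|/|Q|$. Therefore
$$\|P_Q\|_{\rm F}\le1,\qquad \|P_Q-P_{Q'}\|_{\rm F}^2\le2\,(1-|Q'|/|Q|). \tag{1}$$

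Let $M_j(F)$ be the sum of $P_Q$ over the columns $Q$ of $F$ that contain a character of $s^j$. A column $Q$ is counted for exactly $|Q|$ values of $j$, so
$$2Z(F)=\sum_{j=1}^kZ(M_j(F)). \tag{2}$$
Let $n_j(F)$ be the number of characters of $s^j$ that lie on an edge of $F$.

We use the Hanson–Wright inequality in the following form [16]. If a vector $\xi$ has independent centered coordinates bounded by $2$, then for every matrix $A$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|\xi^{\mathsf T}A\xi-\mathbb E\,\xi^{\mathsf T}A\xi|\le C(\|A\|_{\rm F}\sqrt u+\|A\|u). \tag{3}$$

**Three technical lemmas.** The first lemma extends (3) to our dependent letters.

**Lemma 1.** *Suppose $k\rho^2\le3$. For every symmetric $M$ with zero diagonal and every $u\ge1$, with probability at least $1-e^{-u}$,*
$$|Z(M)|\le C(\|M\|_{\rm F}\sqrt u+\|M\|u).$$

*Proof.* By the spectral theorem, $\psi$ is a combination of at most $q$ products $\varphi(x)\varphi(y)$, with coefficients bounded by $q$, where $|\varphi|\le1$ and $\varphi$ has mean zero. It suffices to treat one product.

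Put $y_v:=\varphi(Y_v)$ and $x_t:=\varphi(X_t)$. Let $T_{vt}:=\rho$ if character $v$ comes from site $t$, and $T_{vt}:=0$ otherwise. Then $\|T\|^2\le k\rho^2\le3$. Moreover $y=Tx+\xi$, where, given the ancestor, the $\xi_v$ are independent, centered and bounded by $2$. We have
$$y^{\mathsf T}My=x^{\mathsf T}T^{\mathsf T}MTx+\xi^{\mathsf T}M\xi+2\,\xi^{\mathsf T}MTx .$$
The last two terms have conditional mean zero. Inequality (3) bounds the deviation of the first term and, conditionally, that of the second.

For the third term, apply (3) to $x$ and $(MT)^{\mathsf T}MT$. This gives $\|MTx\|\le C(\|M\|_{\rm F}+\|M\|\sqrt u)$ with probability at least $1-2e^{-u}$. Given the ancestor, Hoeffding's inequality gives $|\xi^{\mathsf T}MTx|\le C\sqrt u\,\|MTx\|$ with probability at least $1-2e^{-u}$.

The total failure probability over all products is at most $8qe^{-u}$. Replacing $u$ by $u+\ln(8q)$ finishes the proof. □

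Now fix $j$ and a power of two $b\ge1$. For a positive integer $G$, let $\mathcal F(G)$ be the set of alignments with
$$\Gamma_j(F)+n_j(F)/b+k\le G.$$
The next lemma is the combinatorial core of the paper. Its constant depends neither on $b$ nor on $k$.

**Lemma 2.** *For $F\in\mathcal F(G)$ and $p=0,1,2,\dots$ there are symmetric matrices $M^p(F)$ with zero diagonal, with $M^0(F)=0$, such that*

(i) $\|M_j(F)-M^p(F)\|^2\le2\cdot2^{-p}b$ *and* $\|M_j(F)-M^p(F)\|_{\rm F}^2\le10\cdot2^{-p}bG$;

(ii) *$M^p(F)$ takes at most $e^{CpG}$ values as $F$ ranges over $\mathcal F(G)$.*

*Proof.* The matrix $M_j(F)$ is block diagonal with at most $bG$ nonzero blocks, so the case $p=0$ follows from (1). Let $p\ge1$, $\eta:=2^{-p}$ and $\omega:=\max\{1,\eta b\}$.

For a position $t$ of $s^j$, let $\sigma(t)$ be the set of pairs $(i,d)$ such that $F$ has an edge from this position to position $t+d$ of $s^i$. Put $\sigma(|s^j|+1):=\emptyset$. A *run* is a maximal interval of positions on which a fixed pair $(i,d)$ belongs to $\sigma$, and $d$ is its *offset*.

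Between consecutive runs of the same string $s^i$ lie $l\ge0$ characters of $s^j$ and $l'\ge0$ characters of $s^i$. These numbers are not both zero, each nonzero one is the length of a gap, and the offset changes by $l'-l$. Likewise, the first offset is the difference of the lengths of the two initial gaps, where a missing gap has length zero. In particular, there are at most $\Gamma_j(F)+k\le G$ runs.

We partition the positions with $\sigma(t)\ne\emptyset$ into intervals called *cells*. Start at the first such position not yet covered, and extend the interval $I$ to the right as long as
$$\Big|\bigcap_{t\in I}\sigma(t)\Big|\ge(1-\eta)\Big|\bigcup_{t\in I}\sigma(t)\Big|. \tag{4}$$
The intersection is the *core* $\sigma(I)$ of the cell. It is nonempty.

*Claim.* There are at most $2G$ cells, and $\sum_I|\sigma(I)|\le2G/\eta$.

*Proof of Claim.* Condition (4) fails when the next position is added to a cell $I$. Hence more than $\eta|\sigma(I)|$ pairs lie in the enlarged union but not in the enlarged intersection. Each such pair has a run that ends at some $t\in I$, or starts at $t+1$ for some $t\in I$. There are at most $2G$ such events altogether, and each belongs to at most one cell. □

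Cut the positive integers into *blocks* of $\omega$ consecutive positions. Put $\sigma^p(t):=\sigma(I)$ if the block of $t$ is contained in a cell $I$, and $\sigma^p(t):=\emptyset$ otherwise. Then $\sigma^p(t)\subseteq\sigma(t)$. Let $Q^p_t$ consist of character $t$ of $s^j$ and the characters named by $\sigma^p(t)$, and define
$$M^p(F):=\sum_tP_{Q^p_t}.$$

To prove (i), note that $M_j(F)-M^p(F)$ is a direct sum over the positions $t$. If the block of $t$ lies in a cell, its summand has squared Frobenius norm at most $2\eta$, by (1) and (4). There are at most $bG$ such positions. Each cell has at most $2(\omega-1)$ other positions, and their summands have squared Frobenius norm at most $2$. The total is at most
$$2\eta bG+8G(\omega-1)\le10\eta bG .$$
Positions of the second kind exist only if $\eta b>1$. Thus every summand has squared norm at most $2\eta b$, which gives the bound on the operator norm.

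To prove (ii), we encode $\sigma^p$ by a sequence of integers. Give an integer $z$ the *weight* $1+\ln(1+|z|)$. Since $\sum_{z\in\mathbb Z}e^{-2}(1+|z|)^{-2}<1/2$, the sum of $e^{-2\cdot\text{total weight}}$ over all finite sequences is at most $2$. Hence at most $2e^{2W}$ sequences have total weight at most $W$. We record the following data.

(a) The number of cells, and the number of runs of each string.

(b) For each string, the offsets of its runs.

(c) For each cell, the indices of the blocks containing its first and last position, and two bits telling whether these blocks lie in the cell.

(d) For each string and each of its runs, the indices of the cells containing the first and last position of the run, and two bits telling whether these cells lie in the run.

Items (b) and (d) determine all cores, and (c) determines the blocks contained in each cell. So these data determine $\sigma^p$.

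Every list of offsets or indices is written from left to right as successive differences, starting from zero. The counts in (a) and the bits have total weight at most $CG$. There are at most $CG$ differences, and they are of two kinds.

A difference of the first kind has absolute value at most $l+1$, where $l$ is zero or the length of a gap counted in $\Gamma_j(F)$. This covers the following cases.

- The differences in (b), as noted above.
- The differences in (d) that lead to the start of a run. Here we use the gap of $s^j$ preceding that run.
- The differences in (c) that lead to the start of a cell. Any uncovered positions just before the cell lie in a gap that ends there, namely a gap with respect to any string in the core.

Each gap is used at most three times. The total weight of these differences is therefore at most $C(G+\Gamma_j(F))\le CG$.

A difference of the second kind leads from the start of a cell or run to its end. In (c), these differences sum to at most $n_j(F)/\omega+2G\le3G/\eta$. In (d), the difference for a run is at most one plus the number of cells contained in it. By the Claim, these differences sum to at most $G+\sum_I|\sigma(I)|\le3G/\eta$. We thus have at most $3G$ nonnegative integers with sum at most $6G/\eta$. By concavity, their total weight is at most $3G(1+\ln(1+2/\eta))\le CpG$.

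The whole sequence has weight at most $CpG$, and (ii) follows. □

**Lemma 3.** *Suppose $k\rho^2\le3$. With probability at least $1-e^{-G}$, every $F\in\mathcal F(G)$ satisfies $Z(M_j(F))\le C\sqrt b\,G$.*

*Proof.* By Lemma 2(i),
$$Z(M_j(F))=\sum_{p\ge1}Z\big(M^p(F)-M^{p-1}(F)\big).$$
The $p$th difference takes at most $e^{CpG}$ values. Its operator norm is at most $C2^{-p/2}\sqrt b$, and its Frobenius norm is at most $C2^{-p/2}\sqrt{bG}$. Apply Lemma 1 to each value, with $u$ a large constant multiple of $pG$. Except with probability $e^{-2pG}$, all $p$th terms are at most $Cp\,2^{-p/2}\sqrt b\,G$. Now sum over $p$. □

**The uniform bound.** We can now remove the restriction on $k$.

**Proposition 1.** *Let $2\le m\le\min\{k,\lceil2/\rho^2\rceil\}$ and $a\ge C$. There is a random variable $R$ with $\mathbb ER\le8K$ such that every alignment $F$ satisfies*
$$Z(F)\le a\Gamma(F)+\frac{CkN}{am}+aR. \tag{5}$$
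*If $m=2$, the middle term may be replaced by $C|F|/a$.*

*Proof.* Suppose first that $m=k$, so that $k\rho^2\le3$. Let $G_j$ be the largest $G$ for which the conclusion of Lemma 3 fails for string $j$, or $0$ if there is none. Then $\mathbb EG_j\le\sum_GGe^{-G}<1$.

Given $F$, use that conclusion with $G=\lceil\Gamma_j(F)+n_j(F)/b+k\rceil+G_j$ and sum over $j$. By (2), for some constant $C_1$,
$$Z(F)\le C_1\sqrt b\,\Big(\Gamma(F)+\frac1b\sum_jn_j(F)+R\Big),\qquad R:=\sum_j(k+1+G_j).$$
Here $\mathbb ER\le k(k+2)\le8K$. Choosing for $b$ the largest power of two with $C_1\sqrt b\le a$ yields
$$Z(F)\le a\Gamma(F)+\frac Ca\sum_jn_j(F)+aR. \tag{6}$$

In general, apply (6) to the restriction of $F$ to each set of $m$ strings, and bound $n_j$ by $|s^j|$. Average over these sets. Both $Z$ and $\Gamma$ are sums over pairs of strings. A pair lies in a fraction $\binom m2/K$ of the sets, and a string in a fraction $m/k$. Dividing by the first fraction gives (5), since $(k-1)/(m-1)\le2k/m$. For $m=2$, use instead that $\sum_jn_j$ is twice the number of edges of the restriction. □

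### 2.4. The recovery proof

**Theorem 1.** *Assume either that $\delta\,\mathbb EL\le1$ and $m=\min\{k,\lceil2/\rho^2\rceil\}$, or that $m=2$. Consider an admissible scheme with parameter $a\ge C/(m\theta)$. If the score of $\hat F$ is always within $\zeta Kn$ of the optimum, then*
$$\limsup_{n\to\infty}\mathbb E\operatorname{err}(\hat F)\le\frac C\theta\Big(\delta\,\mathbb Eg(L)+\frac1{am}+\zeta\Big).$$

*Proof.* Let $g^*$ be the total gap cost of $F^*$. A character of $s^i$ lies in a true gap with respect to $s^j$ because of an insertion in $s^i$ or a deletion in $s^j$. The characters affected by one such event lie in a single gap. Since $g$ is nondecreasing and subadditive,
$$\mathbb Eg^*\le k(k-1)(\delta+\delta')n\,\mathbb Eg(L)\le4Kn\delta\,\mathbb Eg(L).$$

Given the histories, an edge has expected score at least $\theta$ if it is in $F^*$, and $-\theta$ otherwise. Comparing the scores of $F^*$ and $\hat F$ therefore gives
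$$\theta\,|\hat F\triangle F^*|\le\zeta Kn+g^*-Z(F^*)+\big(Z(\hat F)-a\Gamma(\hat F)\big). \tag{7}$$
We have $\mathbb EZ(F^*)=0$. Since $m\theta\le3/2$, the assumption on $a$ lets us apply Proposition 1.

If $\delta\,\mathbb EL\le1$, then $\mathbb EN\le2kn$. The last bracket in (7) then has expectation at most $CKn/(am)+8aK$, and the theorem follows.

If $m=2$, the bracket is at most $C(|\hat F\triangle F^*|+Kn)/a+aR$. By assumption we may take $C/a\le\theta/2$, so the term containing $|\hat F\triangle F^*|$ can be absorbed in the left side of (7). The theorem follows again. □

## 3. A matching lower bound

In this section, we bound the accuracy of all methods, whatever their running time and even if they know the parameters of the model. A method is *$\kappa$-local* if, for each pair $s^i,s^j$, it has a list of rules with the following properties.

- The length of the list does not depend on $n$.
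- Each rule reads a fixed set of at most $\kappa$ strings, including $s^i$ and $s^j$, and aligns these two.
- The output for this pair agrees with one of the rules, which may be chosen after inspecting all $k$ strings.

Every deterministic method is $k$-local. Randomized methods are covered by fixing their random choices.

### 3.1. Two preliminary estimates

**Lemma 4.** *The total length inserted in a given string before $\ell$ given sites takes any fixed value with probability at most $(2\delta\ell)^{-1/2}$.*

*Proof.* First select each site with probability $2\delta$ and give it a length, then keep each selected insertion with probability $1/2$. Given $r$ selected sites and their lengths, Erdős's Littlewood–Offord theorem [10] bounds the probability of any value by $2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}$. Now use $\mathbb E(r+1)^{-1}\le(2\delta\ell)^{-1}$ and Jensen's inequality. □

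Fix $i$. Define a reference law $\mathbb P_0$ by keeping all histories and all other strings, and replacing $s^i$ by an independent string of uniform letters that has length $l\ge0$ with probability $1/((l+1)(l+2))$. For a set $T$ of strings containing $s^i$, let $\Lambda_T$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P_0$ for the histories together with the strings in $T$.

**Lemma 5.** *We have $\mathcal I:=\mathbb E\max_{|T|\le\kappa}\Lambda_T\le Cn\min\{\kappa\rho^4,\rho^2\}+o(n)$.*

*Proof.* We can write
$$\Lambda_T=\ln\big((|s^i|+1)(|s^i|+2)\big)+\sum_v\ln\big(q\,p_v(Y_v)\big).$$
Here $v$ runs over the characters of $s^i$ that come from a site, and $p_v$ is the law of $Y_v$ given the histories and the other strings of $T$. The first term has expectation $o(n)$, because the maximum of $n$ copies of the integrable variable $\ln L$ has expectation $o(n)$.

Given the histories, the summands are independent and have bounded variance. Replacing the sums by their conditional means therefore changes the expected maximum by $O(\sqrt n)$.

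It remains to bound these means. Let $\pi_0$ be the uniform law on $\Sigma$, and let $\pi$ be the posterior law of the ancestral letter of $v$ given the other strings of $T$. Then $p_v-\pi_0=\rho(\pi-\pi_0)$. Relative entropy is at most $\chi^2$-divergence, so the summand has mean at most
$$q\rho^2\,\mathbb E\|\pi-\pi_0\|_2^2\le q\rho^2 .$$
By Pinsker's inequality, $\mathbb E\|\pi-\pi_0\|_2^2$ is also at most twice the mutual information between the ancestral letter and its observed copies. There are fewer than $\kappa$ copies, they are conditionally independent, and each carries information at most $q\rho^2$. Hence the mean is also at most $2q^2\kappa\rho^4$. □

### 3.2. The impossibility proof

**Theorem 2.** *If $\mu$ is nonincreasing, the output $\hat F$ of every $\kappa$-local method satisfies*
$$\limsup_{n\to\infty}\mathbb E\operatorname{acc}(\hat F)\le C\left(\frac{\min\{\kappa\rho^4,\rho^2\}}{\delta h}\right)^{1/6}.$$

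*Proof.* For a pair $s^i,s^j$, call a site a *hit* if it survives in both strings and $\hat F$ aligns its two characters. Fix $\varepsilon\in(0,1]$, and suppose that some pair has at least $\varepsilon n$ expected hits for infinitely many $n$. By Lemma 5, it suffices to prove
$$\varepsilon^6\delta hn\le C\mathcal I+o(n) \tag{8}$$
for these $n$.

Since $\mu$ is nonincreasing, we can generate each insertion length by first drawing $W$, with $\mathbb P(W=w)=w(\mu(w)-\mu(w+1))$, and then a uniform element of $\{1,\dots,W\}$. We include these variables in the histories, which does not change $\Lambda_T$. Note that $h\le1+\mathbb E\ln W$.

Put $\ell:=\lceil(e/\varepsilon)^4/\delta\rceil$. Choose a residue class $t_1<\dots<t_U$ of sites modulo $\ell$ in which the expected fraction of hits is at least $\varepsilon$. Let $S$ be the set of hits in this class, $\nu$ its law and $H$ its entropy. Subadditivity and concavity of entropy give
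$$H\le\mathbb E|S|\cdot\ln(e/\varepsilon). \tag{9}$$

For a subset $S'$ of the class, define
$$\Phi_1(S'):=2(|S'|-1)\ln(e/\varepsilon),\qquad \Phi_2(S'):=\sum_{t,t'}\ln W(t,t').$$
The sum is over consecutive elements $t<t'$ of $S'$. Here $W(t,t')$ is the largest value of $W$ among the insertions of $s^i$ between these sites, or $1$ if there is none.

*Claim.* For $\Phi\in\{\Phi_1,\Phi_2\}$ we have $\mathbb E\Phi(S)\le H+\mathcal I+O(1)$.

*Proof of Claim.* Fix a rule $f$, reading the strings $T(f)$, and a set $S'$. Let $A(f,S')$ be the event that each $t\in S'$ survives in both strings and $f$ aligns the two positions that the histories assign to $t$.

Under $\mathbb P_0$, the insertions in the history of $s^i$ are independent of its deletions, of the other histories, and of all the strings. Given those data, $A(f,S')$ prescribes the total length inserted between any two consecutive elements of $S'$. These totals are independent. By Lemma 4, each takes its prescribed value with probability at most $(\varepsilon/e)^2$. If we also condition on the positions of the insertions and their values of $W$, the probability is at most $1/W(t,t')$. In both cases,
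$$\mathbb E_0\big[\mathbf 1_{A(f,S')}e^{\Phi(S')}\big]\le1 .$$

Let $\hat f$ be the rule actually used. The event $A(\hat f,S)$ always holds under $\mathbb P$, so
$$\mathbb E\big[\nu(S)e^{\Phi(S)-\Lambda_{T(\hat f)}}\big]\le\sum_{f,S'}\nu(S')\,\mathbb E_0\big[\mathbf 1_{A(f,S')}e^{\Phi(S')}\big]=O(1).$$
Jensen's inequality gives the claim. □

The claim for $\Phi_1$, together with (9), gives $\mathbb E|S|\ln(e/\varepsilon)\le\mathcal I+O(1)$. In particular $H\le\mathcal I+O(1)$. Using also the claim for $\Phi_2$, we obtain
$$\varepsilon U\le\mathcal I+O(1),\qquad \mathbb E\Phi_2(S)\le2\mathcal I+O(1). \tag{10}$$

We now bound $\mathbb E\Phi_2(S)$ from below. For $y>0$, put $p_y:=\mathbb P(\ln W>y)$. Cut the sequence $t_1,\dots,t_U$ between $t_u$ and $t_{u+1}$ whenever $\ln W(t_u,t_{u+1})>y$. The cuts are independent, and each has probability at least $p_y/2$ because $\delta\ell\ge1$. If $V_y$ is the number of resulting segments that meet $S$, then
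$$\Phi_2(S)=\int_0^\infty(V_y-1)_+\,dy .$$

The sum of the squared sizes of the segments counts the ordered pairs that lie in a common segment. Its expectation is therefore at most $4U/p_y$. By the Cauchy–Schwarz inequality, $(\varepsilon U)^2\le\mathbb EV_y\cdot4U/p_y$. Hence $\mathbb EV_y\ge\varepsilon^2Up_y/4$, which also holds if $p_y=0$. Monotone convergence gives
$$\liminf\frac{\mathbb E\Phi_2(S)}U\ge\frac{\varepsilon^2}4\,\mathbb E\ln W .$$
With (10), this shows $\varepsilon^2hU\le9\mathcal I+o(n)$. Since $U\ge c\,\varepsilon^4\delta n-1$, inequality (8) follows. □

The two theorems locate the threshold.

**Corollary 1.** *Let $\mu$ be nonincreasing, and assume $\delta\,\mathbb EL\le1$ or $k=2$. Put*
$$\lambda:=\frac{\delta h}{\min\{k\rho^4,\rho^2\}},\qquad m:=\min\{k,\lceil2/\rho^2\rceil\}.$$
*For $0<\varepsilon\le c$, use the match/mismatch matrix with $\theta=\rho^2/2$ and $g(l)=(1+\ln l)/(\varepsilon m\theta)$. Then, as $n\to\infty$,*

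(i) *any alignment within $\varepsilon\theta Kn$ of the optimum has expected error at most $C(\varepsilon+\lambda/\varepsilon)+o(1)$;*

(ii) *every method has expected accuracy at most $C\lambda^{-1/6}+o(1)$.*

*Proof.* Apply Theorem 1, noting that $m\rho^4\ge\min\{k\rho^4,\rho^2\}$, and Theorem 2 with $\kappa=k$. □

Thus one scheme, which does not depend on $\delta$, $\delta'$ or $\mu$, has limiting error at most $C\varepsilon$ for all these models with $\lambda\le\varepsilon^2$.

## 4. Comparison with other methods

In this section, we examine three ways of making the computation cheaper: using few strings at a time, using affine gap costs, and relaxing integrality.

### 4.1. Methods that use few strings at a time

The center-star method [11] is $3$-local and the $l$-star method [3] is $(2l-1)$-local, provided that columns facing a gap in the center are merged by a fixed convention such as left justification. Take insertions and deletions of length one, $\delta=\rho^3$ and $k\ge\rho^{-2}$, with $\rho$ small. By Theorem 2, the limiting accuracy of every $\kappa$-local method is at most $C(\kappa\rho)^{1/6}$, whatever scores it uses. By Corollary 1 with $\varepsilon=\sqrt\rho$, the optimal sum-of-pairs alignment has limiting error at most $C\sqrt\rho$.

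### 4.2. Affine gap costs

An *affine scheme* consists of any real substitution matrix $w$ and a gap cost $a+bl$ with $a\ge0$. It is *nondegenerate* if $\max w+2b>0$, that is, if some edge scores better than two gap extensions.

**Theorem 3.** *Let $k=2$, $\delta'=0$ and $\mu(l)\propto l^{-z}$ with $1<z<2$. For all $\delta$ and $\rho$,*
$$\mathbb E\max_F\operatorname{acc}(F)\to0\qquad(n\to\infty),$$
*where $F$ ranges over all alignments that are optimal for some nondegenerate affine scheme.*

*Proof.* Adding $2b$ to $w$ and dropping the term $bl$ changes all scores by the same amount. After scaling, we may thus assume that each gap costs $a$ and that $\max w=1$. Hits and runs are defined as before. Fix $\varepsilon>0$. We distinguish two cases according to a constant $A$, chosen in the first.

(1) *The case $a>A$.* Consider two consecutive runs of an optimal $F$, neither of them first or last. Removing them replaces at least three gaps by two, so their total length is at least $a$. Consequently, an interval of at most $A$ positions of $s^1$ meets at most three runs.

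Divide the sites into windows of $B$ consecutive sites. The *true offset* of a site is the difference of its positions in the two strings. By Lemma 4, two sites at distance $d$ have the same true offset with probability at most $(2\delta d)^{-1/2}$. A window therefore has at most $C\delta^{-1/2}B^{3/2}$ ordered pairs of sites with equal true offset, in expectation. The largest number of its sites with a common true offset thus has expectation at most $C\delta^{-1/4}B^{3/4}$.

Choose $B$ so that this is at most $\varepsilon B$. Then choose $A$ so that a window spans more than $A$ positions of $s^1$ with probability at most $\varepsilon$. In every other window, the hits have at most three different offsets. The expected maximum accuracy in this case is at most $4\varepsilon+o(1)$.

(2) *The case $a\le A$.* Fix letters $x,y$ with $w(x,y)=1$; there are only $q^2$ choices. Put $r:=\lceil2A\rceil+1$. For an interval $I$ of sites, let $\ell_i(I)$ be the number of characters it contributes to $s^i$, including the insertions before its sites.

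Let $I$ have $5^p$ sites, split it into consecutive fifths $I_1,\dots,I_5$, and put
$$D:=\ell_2(I_1\cup I_2\cup I_3)+\ell_1(I_3\cup I_4\cup I_5)+r .$$
Call $I$ *blocked* if the insertions of $s^1$ in $I_2$ contain $D$ disjoint copies of the word $x^r$, and the insertions of $s^2$ in $I_4$ contain $D$ disjoint copies of $y^r$.

*Claim.* If $I$ is blocked, then one of $I_1,I_3,I_5$ contains no hit of $F$.

*Proof of Claim.* Suppose each contains a hit. Count the edges between the first two hits by their ends in $s^2$, and those between the last two by their ends in $s^1$. This shows that at most $D-r$ edges lie strictly between the outer hits, so this part of $F$ scores at most $D-r$. Replace it by $D$ runs that align the copies of $x^r$ with those of $y^r$. The new part scores at least $Dr-2A(D+1)\ge D-2A>D-r$, contradicting optimality. □

*Claim.* For all large $p$, the probability that $I$ is blocked is at least some $\gamma>0$ independent of $p$.

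*Proof of Claim.* Put $\alpha:=z-1$ and $\Delta:=5^{p/\alpha}$. The tail $\mathbb P(L\ge u)$ is of order $u^{-\alpha}$, and $\mathbb E\min\{L,u\}$ is of order $u^{1-\alpha}$. For $\beta\ge1$, Markov's inequality gives
$$\mathbb P(\ell_i(I)>\beta\Delta)\le\frac{5^p(1+\mathbb E\min\{L,\beta\Delta\})}{\beta\Delta}\le C_z\beta^{-\alpha},$$
where $C_z$ depends only on $z$. For a large fixed $\beta$ and all large $p$, we thus have $D\le3\beta\Delta$ with probability at least $1/2$.

With probability bounded away from zero, $s^1$ has an insertion in $I_2$ of length at least $12\beta rq^r\Delta$. With probability tending to one, such an insertion contains at least $3\beta\Delta$ disjoint copies of $x^r$. The same holds for $s^2$, $I_4$ and $y^r$. These two events and $D$ depend on disjoint sets of insertions, so they are independent. □

Define $f(I):=1$ for a single site, and recursively
$$f(I):=\frac15\Big(\sum_{u=1}^5f(I_u)-\mathbf 1_{\{I\text{ blocked}\}}\min\{f(I_1),f(I_3),f(I_5)\}\Big).$$
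Then $0\le f\le1$. By the first claim and induction, the fraction of hits in $I$ is at most $f(I)$, simultaneously for all schemes under consideration.

The means $d_p:=\mathbb Ef(I)$, for $|I|=5^p$, decrease to a limit $d$. For fixed $p_0\le p$, the value $f(I)$ is at most an average of $5^{p-p_0}$ independent variables with mean $d_{p_0}$. Letting first $p$ and then $p_0$ grow, we get $\mathbb E(f(I)-d)_+\to0$. Since $d_p\to d$, it follows that $f(I)\to d$ in $L^1$.

The recursion and the second claim now give $d\le d-\gamma d/5$, so $d=0$. Tiling the sites with intervals of size $5^p$ bounds the expected maximum accuracy in case (2) by $d_p+5^p/n$ for each choice of $x,y$. Since $p$ and $\varepsilon$ are arbitrary, the theorem follows. □

In the model of Theorem 3, inserted letters make up most of each string. Nevertheless $h$ is finite, and for small $\delta$ Corollary 1 gives limiting error at most $C\sqrt{\delta h}/\rho^2$ with logarithmic costs. For $z>2$ the mean length is finite, and Theorem 1 with $g(l)=al$ shows that suitable affine costs also have error tending to zero with $\delta$.

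There is no conflict with the poor performance of purely logarithmic costs in [5]. Shifting the substitution scores changes the linear term of the gap cost. When matches are normalized to score zero, our scheme becomes log-affine, the type that performed best in that study.

### 4.3. The LP relaxation

The relaxation in [1] has a variable for each edge and each possible gap. Apart from constraints on single pairs of strings, it is defined by two classes.

- A lifted mixed cycle inequality bounds by $t-1$ the total value of $t\ge3$ sets, each consisting of pairwise incompatible edges between two strings.
- A generalized transitivity inequality bounds by $1$ the value of two such sets minus the value of a third edge set.

**Proposition 2.** *Let $\delta\,\mathbb EL\le1$ and $k\le2/\rho^2$, and use the scheme of Corollary 1 with $C/k\le\varepsilon\le c$. For large $n$, the expected optimum is at most $C\theta Kn$, while the expected LP value is at least $c\,\varepsilon k\,\theta Kn$.*

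*Proof.* Here $a=1/(\varepsilon k\theta)$. Every alignment scores at most $\theta Kn+Z(F)-a\Gamma(F)$, so the first assertion follows from Proposition 1.

For each pair of strings, average the incidence vectors of an optimal pairwise alignment and of the empty alignment. The constraints on single pairs hold by convexity. Every set of pairwise incompatible edges between two strings has value at most $1/2$, so the other two classes hold as well. The empty alignment has expected cost $o(n)$. It thus suffices to show that a pairwise optimum has expectation at least $cn/a-o(n)$.

Take the part of $s^i$ arising from the first half of the ancestor and the part of $s^j$ arising from the second half. Given the histories, these are independent uniform strings. With probability at least $c$ both have length at least $n/16$; otherwise we use the empty alignment.

Cut both parts into blocks of length $B+1$. Align the first $B$ characters of each block of $s^i$ with the first or the last $B$ characters of the corresponding block of $s^j$, whichever is better. The two sums of $\psi$ have mean zero. Their difference has second moment at least $cB$. Given $s^j$, it is a sum of independent bounded centered terms, so its fourth moment is at most $CB^2$. By Hölder's inequality, the better sum has mean at least $c\sqrt B$.

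Apart from the end gaps, each block therefore gains at least $c\sqrt B-\theta B-4a$ in expectation. Take $B=\lceil(6a/c)^2\rceil$. The gain is then at least $a$, because $a\theta=1/(\varepsilon k)$ is small. Summing over the blocks completes the proof. □

## 5. Conclusions and further work

In the star model, under the assumptions of Corollary 1, little is lost by replacing the likelihood with the sum-of-pairs score. With logarithmic gap costs, its near-optimal solutions recover the true alignment up to a constant fraction of the largest insertion rate at which any method can. Methods that treat few strings at a time can fall short by an unbounded factor, and affine costs can fail altogether.

Our results are asymptotic in the length of the ancestor, and we have not optimized the constants. Three questions seem most worth pursuing: (a) the threshold on a general phylogeny, and whether a weighted sum of pairs attains it; (b) the sharp dependence on $k$ when $\delta\,\mathbb EL$ is large, where our bounds may differ by a factor of order $k$; and (c) whether the threshold can be reached in time polynomial in both $n$ and $k$. Proposition 2 shows that, for large $k$, the known LP relaxation does not by itself certify near-optimality in this regime.

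## Appendix: Table of notation

| Symbol | Meaning |
|---|---|
| $n,\ k,\ K$ | numbers of sites, strings and pairs of strings |
| $\rho,\ \delta,\ \delta'$ | copying probability, insertion rate, deletion rate |
| $L,\ \mu,\ h$ | length of an insertion or deletion, its law, $\mathbb E(1+\ln L)$ |
| $F^*$ | true alignment |
| $\psi-\theta,\ g$ | substitution score and gap cost |
| $\Gamma,\ \Gamma_j$ | sum of $1+\ln l$ over all gaps, or over those involving $s^j$ |
| $Z$ | centered substitution score |
| $M_j(F)$ | share of $s^j$ in the adjacency matrix of $F$ |
| $m$ | number of strings in the subsets used in Proposition 1 |
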